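\documentclass[twoside]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Disaggregation of Long Memory Processes on Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which discrete time long memory (LM) processes are aggregations of independent ergodic sources, each taking finitely many values and having positive entropy. The only condition is the Wold regularity $\int\log f>-\infty$ of the spectral density $f$. In fact every regular $f$ is exactly the spectral density of one finitely valued stationary process of positive entropy, which can be taken ergodic if $f\in L^{1+\varepsilon}$ for some $\varepsilon>0$. If neither ergodicity nor entropy is required, two values are enough to reproduce $f$ within constant factors. Finally, the ergodic sources of positive entropy can be given $\mathcal C^\infty$ spectral densities iff $f$ has a lower semicontinuous version and a Lipschitz minorant with integrable logarithm.\\
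Keywords: Aggregation; disaggregation; long memory; finitely valued process; Wold regularity.
\end{abstract}

\section{Introduction}

Since Granger \cite{Granger}, long memory has often been explained by the aggregation of many independent units with short memory (SM), that is, with summable covariances. See \cite{LPPS} for a survey. In several applications the units are discrete: a network source is on or off \cite{TWS}, and a trader buys, holds or sells. We study what this discreteness imposes on the aggregated process.

All processes below are real, strictly stationary and indexed by $\mathbb Z$. We view $I=(-\pi,\pi]$ as a circle and normalize $d\lambda$ to have mass one. The spectral measure $\rho$ of $X$ is defined by
$$\gamma(k)=EX_0X_k=\int_I e^{ik\lambda}\,d\rho(\lambda),$$
so a process with a spectral density is centered. Spectral densities are even, nonnegative and integrable, and they are compared almost everywhere. The variance of the linear innovation is $\sigma^2(f)=\exp\int\log f$, and $f$ is called (Wold) \emph{regular} if $\sigma(f)>0$.

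For a class $\mathbb G$ of spectral densities, $\mathcal M(\mathbb G)$ is the set of integrable mixtures
\begin{equation}\label{mix}
f(\lambda)=\int g(\lambda,y)\,d\mu(y),\qquad g(\cdot,y)\in\mathbb G,
\end{equation}
with $\mu$ a probability and $g$ jointly measurable. These are the spectral densities of the Gaussian processes obtained by aggregating independent elementary processes of the class $\mathbb G$, see \cite{DF}. Our classes are cones, so integrable countable sums are mixtures.

Dacunha-Castelle and Ferm\'{\i}n \cite{DF} showed that a wide family of LM densities belongs to $\mathcal M(\mathcal C^\infty)$. For autoregressive classes see \cite{CLP}. The elementary densities of \cite{DF} are produced by ``killer kernels'', which replace each singularity by a zero of infinite order. For Gaussian units such zeros are harmless. For finitely valued units they are not: Borichev, Sodin and Weiss \cite{BSW} proved that a gap in the spectrum, or a sufficiently deep exponential zero, forces periodicity (see also \cite{BKS}). They asked for further restrictions on the spectra of finitely valued processes, noting that the description of $\pm1$ covariances by McMillan \cite{McMillan} and Shepp is hard to apply. We are led to the following question. Which LM processes can be disaggregated into finitely valued sources that are not determined by their own past, and when can these sources have $\mathcal C^\infty$ spectral densities?

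We prove that, for spectral densities of processes of positive entropy, there is no restriction besides regularity. Every regular $f$ is exactly the spectral density of a process of entropy at least $\log2$ taking at most $155\sqrt{\gamma(0)}/\sigma(f)$ equally spaced values. For this entropy and for equally spaced values, the bound is optimal for each $f$ up to an absolute factor. If $f\in L^{1+\varepsilon}$ the process can be made ergodic, on a possibly larger finite alphabet. It follows that the aggregations of ergodic finitely valued sources of positive entropy are precisely the regular Gaussian processes. Two-valued sources cannot reproduce every regular density exactly, but a stationary $\pm1$ process always does so within constant factors.

We then characterize disaggregation into finitely valued sources of positive entropy with $\mathcal C^\infty$ densities. The same criterion tells exactly when the smooth elementary densities can be chosen Wold regular, a possibility raised in Remark 2 of \cite{DF}.

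When the Wold coefficients of $f$ are summable, a finitely valued process with density $f$ is given by the classical technique of dithered noise shaping \cite{GS,LWV}. For one-bit noise shaping see \cite{DD,Gunturk}. Summability implies SM, however, and in general the coefficients are only square summable. To keep the rounding errors bounded we use the method by which Guo, Fang and Lu \cite{GFL} proved the Koml\'os conjecture, later simplified by Karingula and Lovett \cite{KL}. This method gives an upper bound for the spectrum. We turn the bound into an equality by a pairwise independent coupling.

\section{Condition for the Existence of Disaggregation on Finite Alphabets}

The entropy of a finitely valued process is $h(X)=H(X_0\mid X_{-1},X_{-2},\dots)$. It is positive iff $X_0$ is not a function of the past.

\begin{definition}
$\mathbb F$ is the class of spectral densities of ergodic finitely valued processes of positive entropy. The alphabet may depend on the process.
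\end{definition}

\begin{lemma}\label{nec}
Let $X$ be finitely valued, with spectral density $f$.
\begin{enumerate}
\item[(a)] If $h(X)>0$, then $f$ is regular. Moreover, every mixture of regular densities is regular.
\item[(b)] If $h(X)\ge\log2$ and the values of $X$ lie among $m$ consecutive terms of an arithmetic progression, then $m\ge\frac25\sqrt{\gamma(0)}/\sigma(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\sigma(f)=0$, then $X_0$ equals its linear predictor $\hat X_0$, so $h(X)=0$. For a mixture \eqref{mix} of regular densities, choose $k$ such that $A=\{y:\int|\log g(\cdot,y)|\le k\}$ has positive measure. Jensen's inequality gives $\int\log f\ge\log\mu(A)-k$.

(b) Let $\Delta$ be the step of the progression, $Z$ its point nearest to $\hat X_0$, and $N=(X_0-Z)/\Delta$. Then $N$ is an integer and $\Delta|N|\le2|X_0-\hat X_0|$, so $E|N|\le EN^2\le4\sigma^2(f)/\Delta^2$. Comparing the law of $N$ with the probability $\frac23\,5^{-|k|}$ on $\mathbb Z$, we get
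$$\log2\le h(X)\le H(N)\le\log\tfrac32+E|N|\log5 .$$
Hence $\Delta\le5\sigma(f)$. On the other hand $\sqrt{\gamma(0)}\le m\Delta/2$.
\end{proof}

\noindent\textbf{Example 1.} The density $1_{(-\lambda_0,\lambda_0)}$, $0<\lambda_0<\pi$, is disaggregated on $\mathcal C^\infty$ in \cite{DF}. By Lemma \ref{nec} it is not in $\mathcal M(\mathbb F)$.

\section{Disaggregation of LM Processes on Finite Alphabets}

We look for a source of the form
\begin{equation}\label{form}
X=W+D^1+D^2+D^3,
\end{equation}
where the four processes are bounded and pairwise independent, so that their spectral densities add. Each $D^i$ will be uniform white noise modulo a number $\delta$. This lets us couple the four terms so that their sum lies on a lattice. The process $W$ supplies the missing part of the spectrum.

We first need some room to choose the coordinates of a vector one after another.

\begin{definition}
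A set $C\subset\mathbb R^n$ is $\ell$-wide if there are bounded open intervals $J_1,\ J_2(u_1),\dots,J_n(u_1,\dots,u_{n-1})$, of length greater than $\ell$ and with Borel endpoints, such that $u\in C$ whenever $u_t\in J_t$ for all $t$. Here $J_t$ is defined as soon as $u_i\in J_i$ for all $i<t$.
\end{definition}

The next two lemmas adapt the total variation argument of \cite{GFL,KL}, and we give full proofs. The use of long chords to reach a lattice appears in \cite{BS}.

\begin{lemma}\label{chord}
Let $K\subset\mathbb R^n\times\mathbb R^m$ be bounded, open and convex. Let $p(u,z)$ be a probability density vanishing outside $K$, with
\begin{equation}\label{tv}
\|p(\cdot+te_i)-p\|_1\le t/\ell,\qquad t>0,\quad 1\le i\le n,
\end{equation}
where $e_i$ are the coordinate vectors of $\mathbb R^n$. If $\bar z$ is the mean of $z$ under $p$, then $\{u:(u,\bar z)\in K\}$ is $\ell$-wide.
\end{lemma}

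\begin{proof}
We use induction on $n$, for all $m$ at once. For $n=0$ the statement is that the barycenter of $p$ lies in the convex set $K$.

Write $u=(u',u_n)$ and let $d(u',z)$ be the length of the chord $\{u_n:(u',u_n,z)\in K\}$. On the projection of $K$, which is open and convex, $d$ is positive and concave, hence continuous. So
$$K^*=\{(u',z,\tau):0<\tau<d(u',z)\}\subset\mathbb R^{n-1}\times\mathbb R^{m+1}$$
is bounded, open and convex. Let $p^*(u',z,\cdot)$ be the decreasing rearrangement of $p(u',\cdot,z)$ on $(0,\infty)$. Then $p^*$ is a probability density on $K^*$ with the same $(u',z)$ marginal as $p$. Rearrangement is a contraction in $L^1$, so $p^*$ satisfies \eqref{tv} for $i<n$.

For a nonnegative $\varphi\in L^1(\mathbb R)$ we have
$$\int_a^{a+t}\varphi=\int_a^\infty(\varphi(x)-\varphi(x+t))\,dx\le\tfrac12\|\varphi(\cdot+t)-\varphi\|_1 .$$
Divide by $t$ and let $t=1/k\to0$. Lebesgue's differentiation theorem, Fatou's lemma and \eqref{tv} for $i=n$ give
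$$\int\operatorname*{ess\,sup}_{u_n}p(u',u_n,z)\,du'\,dz\le\frac1{2\ell}.$$
Thus under $p^*$ the positive variable $\tau$ has density at most $1/(2\ell)$, and its mean $\bar\tau$ is at least $\ell$.

By induction $\{u':(u',\bar z,\bar\tau)\in K^*\}$ is $\ell$-wide. For $u'$ in this set $d(u',\bar z)>\bar\tau\ge\ell$, and we take for $J_n(u')$ the chord of $K$ over $(u',\bar z)$.
\end{proof}

\begin{lemma}\label{wide}
Let $L\subset\mathbb R^n$ be bounded, open, convex and symmetric, and let $q$ be an even probability density on $L$ with $\|q(\cdot+te_i)-q\|_1\le\kappa t$ for all $i$ and $t>0$. Let $A$ be an $m\times n$ matrix whose columns have Euclidean norm at most $\eta$. Then for $b>0$ the set $\{u\in L:\|Au\|_\infty<b\}$ is $\ell$-wide, where $1/\ell=\kappa+\pi\eta/b$.
\end{lemma}

\begin{proof}
Let $c(z)=\prod_jb^{-1}\cos^2(\pi z_j/2b)$ on $(-b,b)^m$ and $c=0$ elsewhere. This is a $\mathcal C^1$ probability density. Under it the variables $\partial_j\log c$ are independent and centered, with variance $\pi^2/b^2$. By the Cauchy--Schwarz inequality, $\|\partial_vc\|_1\le\pi|v|/b$ for $v\in\mathbb R^m$. So $p(u,z)=q(u)c(Au+z)$ satisfies \eqref{tv}. It is even and vanishes outside $K=\{u\in L,\ \|Au+z\|_\infty<b\}$, so Lemma \ref{chord} applies with $\bar z=0$.
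\end{proof}

We now pass from vectors to processes. Let $\xi^n\in[-R,R]^n$ be random or deterministic words. Repeat $\xi^n$ periodically and shift it by an independent uniform integer modulo $n$. By compactness these stationary processes converge in law along a subsequence. We call any such limit a \emph{limit process} of the words.

We shall also use the ergodic decomposition. Since ergodic laws are extreme points, a factor whose law is ergodic keeps the same law in almost every ergodic component.

\begin{lemma}\label{dom}
Let $G$ be a Gaussian process with spectral density $r$. There are even convex functions $F_n:\mathbb R^n\to[0,\infty)$, with $EF_n(G_1,\dots,G_n)\le1$, having the following property. If uniformly bounded words satisfy $F_n(\xi^n)\le3$, then almost every ergodic component of any limit process has a spectral density, and this density is at most $r$.
\end{lemma}

\begin{proof}
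List the polynomials with rational coefficients as $\theta_j(z)=\sum_k\theta_{j,k}z^k$, $j\ge1$, each one infinitely often. Put $s_j=\int|\theta_j(e^{i\lambda})|^2r\,d\lambda$ and
$$\Phi_j(x)=\Big(\frac1{N_j}\sum_{t=1}^{N_j}\Big(\sum_k\theta_{j,k}x_{t+k}\Big)^2-s_j\Big)_+ .$$
Since $G$ is ergodic, we can choose $N_j\ge j$ with $E\Phi_j(G)\le4^{-j}$. The function $\Phi_j$ is even and convex, and depends on $x_1,\dots,x_{M_j}$ for some $M_j\ge N_j$. Define the finite sum
$$F_n(x)=\sum_{j:\,M_j\le n}\frac{2^j}n\sum_{t=0}^{n-M_j}\Phi_j(x_{t+1},\dots,x_{t+M_j}).$$
Then $EF_n(G_1,\dots,G_n)\le1$.

A limit process $X$ satisfies $E\Phi_j(X)\le3\cdot2^{-j}$. Let $\rho_\omega$ be the spectral measure of its ergodic component. Conditioning on the invariant $\sigma$-field and using Jensen's inequality,
$$E\Big(\int|\theta_j|^2d\rho_\omega-s_j\Big)_+\le3\cdot2^{-j}.$$
Each polynomial occurs infinitely often, so almost surely $\int|\theta_j|^2d\rho_\omega\le s_j$ for all $j$. By the Fej\'er--Riesz theorem the $|\theta_j|^2$ are uniformly dense among even nonnegative continuous functions. Hence $\rho_\omega\le r\,d\lambda$.
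\end{proof}

We can now build the terms $D^i$ of \eqref{form}.

\begin{lemma}\label{dither}
Let $r$ be regular, $s=\int r$ and $0<\delta\le\sigma(r)/3$. There is an ergodic process $D$, with $|D_t|\le\pi\sqrt s$ and spectral density at most $r$, whose residues modulo $\delta$ are independent and uniform on $\mathbb R/\delta\mathbb Z$.
\end{lemma}

\begin{proof}
Write the Wold representation $G_t=\sum_{k\ge0}\phi_k\zeta_{t-k}$ of the Gaussian process with density $r$. The $\zeta_t$ are independent standard Gaussian variables, $\phi_0=\sigma(r)$ and $\sum\phi_k^2=s$. Let $A$ be the $n\times n$ lower triangular matrix with entries $\phi_{t-i}$, and $\zeta=(\zeta_1,\dots,\zeta_n)$. Since $A\zeta=E[(G_1,\dots,G_n)\mid\zeta]$, convexity gives $EF_n(A\zeta)\le1$. So the intersection $L$ of $\{u:F_n(Au)<3\}$ with a large open ball centered at $0$ has standard Gaussian measure at least $1/2$.

Let $q$ be the Gaussian density conditioned on $L$. On each line parallel to an axis $q$ is unimodal, so its variation on the line is twice its supremum. Also $q$ is at most twice the Gaussian density. Therefore
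$$\|q(\cdot+te_i)-q\|_1\le4t/\sqrt{2\pi}\le2t .$$
By Lemma \ref{wide} with $\kappa=2$, $\eta=\sqrt s$ and $b=\pi\sqrt s$, the set $\{u\in L:\|Au\|_\infty<\pi\sqrt s\}$ is $\frac13$-wide.

Let $\Theta_1,\dots,\Theta_n$ be independent and uniform on $\mathbb R/\delta\mathbb Z$. When $u_1,\dots,u_{t-1}$ are fixed and $u_t$ runs over $J_t$, the number $(Au)_t$ covers an interval of length greater than $\phi_0/3\ge\delta$. Choose successively the smallest $u_t\in J_t$ with $(Au)_t\equiv\Theta_t$ modulo $\delta$.

The words $\xi^n=Au$ are bounded by $\pi\sqrt s$ and satisfy $F_n(\xi^n)<3$. Reduction modulo $\delta$ is continuous, so a limit process has independent uniform residues. By Lemma \ref{dom}, almost every ergodic component of it has the required properties.
\end{proof}

The next lemma will preserve the spectrum when we select an ergodic component of a sum.

\begin{lemma}\label{sum}
Let $Z^1,Z^2,\dots$ be jointly stationary and pairwise independent, with $\sum_i\|Z^i_0\|_\infty<\infty$. If each $Z^i$ is ergodic with spectral density $g_i$, then almost every ergodic component of $\sum Z^i$ has spectral density $\sum g_i$.
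\end{lemma}

\begin{proof}
By the ergodic theorem $\frac1n\sum_{t=1}^nZ^i_tZ^j_{t+k}$ converges almost surely. For $i=j$ the limit is the covariance $\gamma_i(k)$. For $i\ne j$ the second moment is $n^{-2}\sum_{t,t'}\gamma_i(t-t')\gamma_j(t-t')$. This tends to $0$ by the Riemann--Lebesgue lemma, so the limit is $0$. By dominated convergence, the empirical covariances of $\sum Z^i$ tend almost surely to $\sum_i\gamma_i(k)$.
\end{proof}

It remains to build the term $W$.

\begin{lemma}\label{real}
Every spectral density $r$ is that of a process bounded by $(2\int r)^{1/2}$. If $r\in L^{1+\varepsilon}$ for some $\varepsilon>0$, it is also that of a bounded ergodic process.
\end{lemma}

\begin{proof}
We may assume $s=\int r>0$. The first statement is classical: take $\sqrt{2s}\cos(\Lambda t+U)$, where $\Lambda$ has density $r/s$ and $U$ is an independent uniform phase.

For the second, suppose first that $r\le M$, and put $R^2=2s\log(20M/s)$. We claim that some ergodic process bounded by $R$ has a spectral density $g\le r$ with $\int g\ge s/4$.

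Let $G^n=(G_1,\dots,G_n)$ and $F_n$ be as in Lemma \ref{dom}. The Khatri--\v Sid\'ak inequality \cite{Sidak} states that a centered Gaussian measure satisfies $P(C\cap S)\ge P(C)P(S)$ for $C$ closed, convex and symmetric and $S$ a symmetric slab. Applying it $n$ times,
$$P\big(F_n(G^n)\le3,\ \|G^n\|_\infty\le R\big)\ge\tfrac23\big(1-e^{-R^2/2s}\big)^n\ge\tfrac23e^{-sn/10M}.$$
The Euclidean norm $|G^n|$ is a $\sqrt M$-Lipschitz function of a standard Gaussian vector, and $E|G^n|^2=sn$. By Gaussian concentration, $P(|G^n|^2\le sn/4)\le e^{-sn/9M}$ for large $n$. Hence for large $n$ there is a word $\xi^n\in[-R,R]^n$ with $F_n(\xi^n)\le3$ and $|\xi^n|^2>sn/4$. A limit process has second moment at least $s/4$, and by Lemma \ref{dom} one of its ergodic components proves the claim.

Now let $r\in L^{1+\varepsilon}$ and $r_0=r$. Given $0\le r_k\le r$ with $s_k=\int r_k>0$, put $M_k=(2s_k^{-1}\int r^{1+\varepsilon})^{1/\varepsilon}$, so that $\int\min(r_k,M_k)\ge s_k/2$. The claim, applied to $\min(r_k,M_k)$, gives an ergodic process $Z^k$ with density $g_k\le r_k$, $\int g_k\ge s_k/8$, and
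$$\|Z^k_0\|_\infty^2\le2s_k\log(40M_k/s_k)=O(\sqrt{s_k}).$$
Set $r_{k+1}=r_k-g_k$, and stop if this is zero. Then $s_k\le(7/8)^ks_0$, so $\sum g_k=r$ and $\sum\|Z_0^k\|_\infty<\infty$. Take the $Z^k$ independent and apply Lemma \ref{sum}.
\end{proof}

\begin{theorem}\label{exact}
Let $f$ be regular, $\gamma(0)=\int f$ and $\Delta=\sigma(f)/11$.
\begin{enumerate}
\item[(a)] There is a process $X$ with spectral density $f$ and values in $\Delta\mathbb Z$, such that $|X_t|\le7\sqrt{\gamma(0)}$ and the parities of the integers $X_t/\Delta$ are independent fair bits. In particular $h(X)\ge\log2$, and $X$ takes at most $155\sqrt{\gamma(0)}/\sigma(f)$ values.
\item[(b)] If moreover $f\in L^{1+\varepsilon}$ for some $\varepsilon>0$, there is an ergodic process with spectral density $f$, with values in a finite subset of $\Delta\mathbb Z$ and with independent fair parities. In particular $f\in\mathbb F$.
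\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{dither} to $r=f/3$ and $\delta=2\Delta$, which is allowed since $2/11<1/(3\sqrt3)$. We get an ergodic process $D$ with density $g\le f/3$, bounded by $\pi\sqrt{\gamma(0)/3}$. By Lemma \ref{real}, let $W$ have spectral density $f-3g$. In case (a) we take it bounded by $\sqrt{2\gamma(0)}$, and in case (b) bounded and ergodic.

Let $B$ be a sequence of independent fair bits, and let $\Theta^1,\Theta^2$ have the Haar distribution on $(\mathbb R/\delta\mathbb Z)^{\mathbb Z}$. Take $W,B,\Theta^1,\Theta^2$ independent and set
$$\Theta^3=\Delta B-W-\Theta^1-\Theta^2\pmod\delta .$$
By translation invariance, $\Theta^3$ has the Haar distribution and $W,\Theta^1,\Theta^2,\Theta^3$ are pairwise independent.

Let $\nu_\vartheta$ be the conditional law of $D$ given that its sequence of residues is $\vartheta$. Given all the variables above, draw $D^1,D^2,D^3$ independently with laws $\nu_{\Theta^1},\nu_{\Theta^2},\nu_{\Theta^3}$. Each $D^i$ has the law of $D$, and $W,D^1,D^2,D^3$ are pairwise independent. They are jointly stationary, because $\vartheta\mapsto\nu_\vartheta$ commutes with the shift almost everywhere.

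The process $X$ defined by \eqref{form} is bounded and has spectral density $(f-3g)+3g=f$. By construction $X_t\equiv\Delta B_t$ modulo $2\Delta$, so $X_t/\Delta$ is an integer of parity $B_t$. In case (a),
$$|X_t|\le(\sqrt2+\pi\sqrt3)\sqrt{\gamma(0)}<7\sqrt{\gamma(0)},$$
and the count of values follows from $\sigma(f)\le\sqrt{\gamma(0)}$. In case (b), almost every ergodic component of $X$ has density $f$ by Lemma \ref{sum}, and has independent fair parities.
\end{proof}

By Lemma \ref{nec}(b), the size of the alphabet in (a) is of the best possible order for equally spaced values and entropy at least $\log 2$.

\medskip
\noindent\textbf{Example 2.} Put $\omega(\lambda)=|1-e^{i\lambda}|$. The $FARIMA$ density $\omega^{-2d}$ belongs to $\mathbb F$ for every $d<1/2$. So do the elementary densities $\omega^{-2d-a}\exp(-y\omega^{-a})$, $y>0$, given by killer kernels of exponent $0<a<1$. For $a>1$ no finitely valued process has such a density, by Theorems 5 and 8 of \cite{BSW}.

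\medskip
For disaggregation the additional integrability is not needed.

\begin{theorem}\label{disagg}
$\mathcal M(\mathbb F)$ is the set of all regular spectral densities.
\end{theorem}

\begin{proof}
One inclusion is Lemma \ref{nec}(a). Conversely, if $f$ is regular,
$$f=\sum_{n\ge1}\Big(2^{-n}\min(f,1)+(f-1)1_{\{n<f\le n+1\}}\Big).$$
Each term is bounded and regular, so it belongs to $\mathbb F$ by Theorem \ref{exact}(b).
\end{proof}

\begin{remark}
We do not know whether every regular density is itself in $\mathbb F$, nor whether the ergodic process in Theorem \ref{exact} can have an alphabet of the size given in (a). The hypothesis $f\in L^{1+\varepsilon}$ is used only in Lemma \ref{real}.
\end{remark}

\section{Two-valued sources}

A two-valued process satisfies $(X_2-X_0)^2\le(X_2-X_1)^2+(X_1-X_0)^2$. This gives the well-known inequality
$$\gamma(0)-\gamma(2)\le2(\gamma(0)-\gamma(1)),$$
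which passes to mixtures. It fails for the regular density $|1+e^{i\lambda}|^4$, whose covariances are $6,4,1$. So two values are not enough in Theorem \ref{disagg}. They are enough to reproduce the size of all the zeros and singularities of $f$.

\begin{theorem}\label{binary}
Let $f$ be regular with $\int f=1$. There are a constant $C$, depending on $f$, and a stationary process with values $\pm1$ whose spectral density $g$ satisfies $f/32\le g\le Cf$.
\end{theorem}

\begin{proof}
By dominated convergence we can fix $K\ge1$ with
\begin{equation}\label{K}
\frac2{\sqrt K}+\int\log\Big(1+\frac1{\sqrt Kf}\Big)\le\log(1+10^{-5}).
\end{equation}
Let $w$ be a real even trigonometric polynomial, $m=\max w_-$ and $V>\int w_+f$. We first construct a $\pm1$ process whose spectral measure satisfies
\begin{equation}\label{goal}
\int w\,d\rho\le7KV-m/32 .
\end{equation}

Choose an even trigonometric polynomial $v$ with $w_++KV\le v\le w_++(K+1)V$. The function $\beta=1+w_+/V$ satisfies $\int\beta f\le2$ and
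$$\frac v{KV}\le1+\frac\beta K\le\Big(1+\frac{\beta f}{\sqrt K}\Big)\Big(1+\frac1{\sqrt Kf}\Big).$$
So \eqref{K} gives $\sigma^2(v)\le(1+10^{-5})KV$. Write $v=\sigma^2(v)|\theta|^2$, where $\theta$ is a real polynomial with $\theta(0)=1$ and no zero in the closed unit disc. The coefficients of $1/\theta=\sum_{k\ge0}\psi_kz^k$ are summable, $\psi_0=1$, and
$$\sum_{k\ge1}\psi_k^2=\sigma^2(v)\int\frac1v-1\le10^{-5}.$$

If $m>0$, let $a_t=\frac14\cos\lambda_0t$ for $1\le t\le n$, where $w(\lambda_0)=-m$. If $m=0$, let $a=0$. Let $\Psi$ be the $n\times n$ lower triangular matrix with entries $\psi_{t-i}$. Let $A$ be the matrix $\Psi-\mathrm{Id}$ with the additional row $n^{-1/2}a^{T}\Psi$. The entries of this row are $O(n^{-1/2})$, so for large $n$ the columns of $A$ have norm at most $1/200$.

Apply Lemma \ref{wide} with the uniform density on $L=(-\frac52,\frac52)^n$, $\kappa=\frac25$ and $b=\frac14$. Since $\frac25+\frac{4\pi}{200}<\frac12$, the set $\{u\in L:\|Au\|_\infty<\frac14\}$ is $2$-wide. Put $e=\Psi u$ and $x=a+e$, so that
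$$x_t=u_t+a_t+(Au)_t,$$
where $(Au)_t$ depends only on $u_1,\dots,u_{t-1}$. As $u_t$ runs over $J_t$, the number $x_t$ covers an open interval of length greater than $2$. This interval lies in $(-3,3)$, since every such choice can be completed to a point of the set. It therefore contains $1$ or $-1$. Choosing the $u_t$ successively, we obtain
$$x\in\{-1,1\}^n,\qquad\|u\|_\infty<\tfrac52,\qquad|\langle a,e\rangle|\le\sqrt n/4,\qquad\|e\|_\infty\le\tfrac54 .$$

Let $Q_w(x)=\int w\,|\sum_{t=1}^nx_te^{it\lambda}|^2d\lambda$. The Toeplitz matrix of this form maps $a$ to $-ma$, except for a bounded number of bounded entries near the two ends. Hence, as $n\to\infty$,
$$Q_w(x)=-m\big(|a|^2+2\langle a,e\rangle\big)+Q_w(e)+O(1)\le-\frac{mn}{32}+Q_v(e)+O(\sqrt n).$$
Extend $e$ by zero. Its convolution with the coefficients of $\theta$ equals $u$ on $\{1,\dots,n\}$ and has at most $\deg\theta$ other nonzero entries, all bounded. So
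$$Q_v(e)=\sigma^2(v)|u|^2+O(1)\le7KVn+O(1).$$
A limit process of the words $x$ satisfies \eqref{goal}.

The spectral measures of stationary $\pm1$ processes form a convex weak* compact set of even measures. So do the measures $g\,d\lambda$ with $g$ even and $f/32\le g\le7Kf$. Suppose that these sets are disjoint. By the Hahn--Banach theorem and uniform approximation, some real even trigonometric polynomial $w$ satisfies
$$\min_\rho\int w\,d\rho>\max_g\int wg=7K\int w_+f-\frac1{32}\int w_-f\ge7K\int w_+f-\frac m{32}.$$
This contradicts \eqref{goal} when $V$ is close to $\int w_+f$. The theorem follows with $C=7K$.
\end{proof}

\begin{remark}
Theorem \ref{binary} makes no claim about ergodicity or entropy. Aggregating independent copies of this two-valued source gives a Gaussian process with spectral density between $f/32$ and $Cf$.
\end{remark}

\section{Smooth spectral densities}

SM densities are bounded. So by Theorem \ref{exact}(b) and Lemma \ref{nec}, an SM density belongs to $\mathbb F$ iff it is regular. We finish by describing the mixtures of such densities in the class $\mathcal C^\infty$ considered in \cite{DF}. The semicontinuity condition below comes from Lemma 1 of that paper. The condition on minorants is of Beurling--Carleson type: for $f=\operatorname{dist}(\cdot,E)$ it reduces to the condition on the closed set $E$ studied in \cite{Carleson}.

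\begin{theorem}\label{smooth}
For a spectral density $f$ the following are equivalent.
\begin{enumerate}
\item[(i)] $f\in\mathcal M(\mathbb F\cap\mathcal C^\infty)$.
\item[(ii)] $f$ is a mixture of regular H\"older continuous densities, whose exponents may vary.
\item[(iii)] $f$ is almost everywhere equal to a lower semicontinuous (l.s.c.) function, and there is a Lipschitz function $h$ with $0\le h\le f$ and $\int\log h>-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{nec} shows that (i) implies (ii).

Assume (ii), and use the continuous versions of the $g(\cdot,y)$ in \eqref{mix}. By Fatou's lemma the mixture is l.s.c. For some integer $k$ the set
$$A=\Big\{y:\|g(\cdot,y)\|_{\mathcal C^{0,1/k}}\le k,\ \int|\log g(\cdot,y)|\le k\Big\}$$
has positive measure. The function $h_0=\int_Ag(\cdot,y)\,d\mu(y)\le f$ is H\"older with exponent $1/k$ and constant $k$. By Jensen's inequality $\log h_0$ is integrable. Put
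$$h(\lambda)=\inf_{t}\big(h_0(t)+|\lambda-t|\big),$$
with distances taken on the circle. Then $h$ is Lipschitz and $h\le h_0$. If $|\lambda-t|\le(h_0(\lambda)/2k)^k$, then $h_0(t)\ge h_0(\lambda)/2$. Thus $h\ge\min(h_0/2,(h_0/2k)^k)$, which proves (iii).

Assume (iii). Replacing $h$ by a small multiple of $\max(h(\lambda),h(-\lambda))$, we may suppose that it is even, $1$-Lipschitz and at most $1$. The sets $E_j=\{2^{-j}<h\le2^{1-j}\}$, $j\ge1$, cover almost all of $I$, and $\sum j|E_j|<\infty$. Choose integers $m_j\ge3$ tending to infinity so slowly that $\sum jm_j|E_j|<\infty$.

By mollification there are even smooth functions $0\le\chi_j\le1$, equal to $1$ on $E_j$ and supported within distance $2^{-j-1}$ of $E_j$, with $|\chi_j^{(k)}|\le C_k2^{jk}$. Set
$$g_0=\sum_{j\ge1}2^{-jm_j}\chi_j .$$
Since $m_j\to\infty$, $g_0\in\mathcal C^\infty$. On the support of $\chi_j$ we have $2^{-j}\le2h$, so $g_0\le2h\sum4^{-j}\le h$. On $E_j$ we have $g_0\ge2^{-jm_j}$, so $g_0$ is regular.

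Take an even l.s.c.\ version of $f$. Let $F=\max(1,f/g_0)$ on the open set $\{g_0>0\}$, and $F=1$ elsewhere. Then $F$ is even and l.s.c., and $f=g_0F$ almost everywhere. So $F$ is the increasing limit of even continuous functions $\varphi_n\ge1$. Put $P_0=0$, and for $n\ge1$ choose even trigonometric polynomials with $|P_n-\varphi_n+2^{-n}|<2^{-n-2}$. Then $P_n-P_{n-1}>0$ everywhere and $P_n\to F$. Hence
$$f=\sum_{n\ge1}g_0\,(P_n-P_{n-1}).$$
Each term is smooth and regular, and belongs to $\mathbb F$ by Theorem \ref{exact}(b). This proves (i).
\end{proof}

\noindent\textbf{Example 3.} Let $\Lambda$ be a nonempty finite set of frequencies, $0<a<1$ and $c,C>0$. Every l.s.c.\ density with $f\ge c\exp(-C\operatorname{dist}(\cdot,\Lambda)^{-a})$ satisfies (iii). This covers fractional Gaussian noise, the $FARIMA$ processes and their seasonal versions. All of them are aggregations of ergodic finitely valued sources of positive entropy whose covariances decay faster than every power.

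\medskip
\noindent\textbf{Example 4.} For $j\ge2$ let $\lambda_j=1/\log j$ and $l_j=\lambda_j-\lambda_{j+1}\sim1/(j\log^2j)$. Put $f(0)=0$, $f(\lambda)=1$ for $|\lambda|>\lambda_2$, and
$$f(\lambda)=l_j^{-1}\operatorname{dist}(|\lambda|,\{\lambda_j,\lambda_{j+1}\}),\qquad\lambda_{j+1}\le|\lambda|\le\lambda_j .$$
The mean of $\log f$ on each of these intervals is the same finite constant, so $f$ is regular and $f\in\mathcal M(\mathbb F)$. Also $f$ is smooth outside a closed countable set, so an even smooth partition of unity on the complement shows that $f\in\mathcal M(\mathcal C^\infty)$.

However, a nonnegative Lipschitz minorant $h$ vanishes at every $\lambda_j$, so $h\le Cl_j$ on the $j$-th interval. Since $\sum l_j\log l_j=-\infty$, condition (iii) fails. Therefore
$$\mathcal M(\mathbb F\cap\mathcal C^\infty)\ne\mathcal M(\mathbb F)\cap\mathcal M(\mathcal C^\infty).$$

\begin{remark}
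Covariances of order $k^{-1-\varepsilon}$ give a H\"older density. By Theorem \ref{smooth}, finitely valued sources of positive entropy with any such polynomial rate produce no more aggregations than those with $\mathcal C^\infty$ densities. For covariances that are only summable, our results reduce the question to the description of mixtures of regular SM densities, which we leave open.
\end{remark}

\end{document}
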